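# A NOTE ON THE OPTIMALITY CONDITIONS FOR SUBSET SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note revisits the conditions of Gao and Chen (2015) for allocating a simulation budget when selecting the top $m$ of $k$ independent normal designs with distinct means. We give a short proof that the asymptotically optimal allocation is unique and satisfies these conditions. With the variances of the sample means as variables, the conditions follow from two elementary perturbations, and no Lagrange multipliers are needed. The original theorem is worded as a sufficiency statement, which is known to be false in general. We prove that statement for $m=1$ and $m=k-1$, show that it fails in every other instance, and give a strengthened condition that is necessary and sufficient for all $m$.

## 1 INTRODUCTION

We study how to divide $T$ simulation replications among $k$ designs so as to identify the $m$ designs with the smallest means. The outputs are independent and normal, the means are distinct, and an allocation is judged by its probability of correct selection (PCS).

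For $m=1$, the optimal computing budget allocation (OCBA) of Chen et al. (2000) is derived from a lower bound on PCS, and Glynn and Juneja (2004) find the allocation with the best error exponent. Chen et al. (2008) extend OCBA to general $m$. Gao and Chen (2015, Theorem 2) obtain three conditions for this problem, given below as (7)–(9). They invoke an asymptotic convexity result, differentiate a Lagrangian containing normal tail probabilities, and pass to the limit with a lemma on sums of exponentials.

Their theorem says that an allocation is asymptotically optimal *if* the conditions hold, whereas their proof derives the conditions *from* optimality. Zhang et al. (2023b) recover the conditions from the Karush-Kuhn-Tucker (KKT) system for the error exponent, which has a multiplier for each pair of compared designs. You et al. (2023) show that the conditions are necessary but not sufficient; see also Zhang et al. (2023a). You et al. also prove that the optimum is unique and characterize it through dual variables. So the theorem cannot be proved as worded for all $m$.

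In this note, we prove the implication that Gao and Chen derive, for all $m$ and arbitrary positive variances. We also prove the implication that they state, in every instance in which it is true. The main observation is that one can add a constant to the variances of the sample means in the optimal subset, and subtract it in the other subset, without changing the error probability of any comparison between the subsets. The only function we differentiate is a sum of reciprocals. The proof uses no multipliers, no convexity of error probabilities and no limit of stationarity equations. It also shows that the optimal proportions converge, which the original argument takes for granted.

Several ingredients are borrowed. Reciprocal sample sizes are standard variables in survey sampling (Kokan and Khan 1967, Bethel 1989). The reduction to an error exponent follows Glynn and Juneja (2004). The idea that a design in no hardest comparison can spare some samples is familiar for $m=1$ (for example, Garivier and Kaufmann 2016). The supplementary results use the Monge inequality and the northwest corner rule of transportation theory (Hoffman 1963).

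Section 2 sets up the problem. Section 3.1 contains the whole proof of the main theorem, and Sections 3.2 and 3.3 settle the remaining questions of sufficiency. An example and conclusions follow in Sections 4 and 5.

## 2 PROBLEM FORMULATION

Let $1\le m<k$. Design $l$ has normal outputs with mean $J_l$ and variance $\sigma_l^2>0$. All outputs are independent, and $J_1<\dots<J_k$. The notation is:

- $S_o=\{1,\dots,m\}$ and $S_n=\{m+1,\dots,k\}$: the optimal and non-optimal subsets;
- $\alpha$: an *allocation*, that is, a vector of $k$ positive numbers with sum 1;
- $N_l=\alpha_lT$: the number of replications of design $l$, treated as a real number, as in Gao and Chen (2015);
- $\bar J_l$: the sample mean of design $l$, which has variance $\sigma_l^2/N_l$;
- $\delta_{i,j}=J_i-J_j$ and $w_l=\alpha_l^2/\sigma_l^2$;
- $I_{i,j}(\alpha)=\delta_{i,j}^2/(\sigma_i^2/\alpha_i+\sigma_j^2/\alpha_j)$ and $I(\alpha)=\min_{i,j}I_{i,j}(\alpha)$.

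Throughout, $i,i'$ range over $S_o$, $j,j'$ over $S_n$, and $l$ over all designs. A *pair* is an element of $S_o\times S_n$.

The probability of correct selection is

$$PCS=P\left(\bar J_i<\bar J_j\text{ for all pairs }(i,j)\right).\tag{1}$$

With $\Phi$ the standard normal distribution function, its Bonferroni lower bound is

$$APCS=1-\sum_{i,j}P(\bar J_j<\bar J_i)=1-\sum_{i,j}\Phi\left(-\sqrt{TI_{i,j}(\alpha)}\right).\tag{2}$$

The problem posed by Gao and Chen is

$$\max\ APCS\qquad\text{s.t.}\quad\sum_lN_l=T.\tag{3}$$

They leave the meaning of asymptotic optimality implicit, and we use the usual one, that of attaining the best error exponent. A family of allocations $\alpha(T)$ is *asymptotically optimal* if its value of $1-APCS$ is within a factor $e^{o(T)}$ of the infimum over all allocations, as $T\to\infty$. In particular, exact maximizers of (3) form such a family. A single allocation is asymptotically optimal if the corresponding constant family is.

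## 3 EFFICIENT SIMULATION BUDGET ALLOCATION

We first derive the optimality conditions, then determine when they suffice, and finally strengthen them so that they always do.

### 3.1 Asymptotic Optimality Conditions

Giving the sample mean of design $l$ the variance $x_l$ costs $\sigma_l^2/x_l$ replications. This suggests the program

$$\min\ C(x)=\sum_l\frac{\sigma_l^2}{x_l}\qquad\text{s.t.}\quad x>0,\quad x_i+x_j\le\delta_{i,j}^2\ \text{ for all pairs }(i,j).\tag{4}$$

Call a pair *tight* if its constraint holds with equality, and *slack* otherwise. To an allocation $\alpha$ attach the point $x=x(\alpha)$ with $x_l=I(\alpha)\sigma_l^2/\alpha_l$. Substitution gives

$$x_i+x_j=\delta_{i,j}^2\frac{I(\alpha)}{I_{i,j}(\alpha)},\qquad C(x)=\frac1{I(\alpha)},\qquad\frac{\partial C}{\partial x_l}(x)=-\frac{w_l}{I(\alpha)^2}.\tag{5}$$

Thus $x(\alpha)$ is feasible, and its tight pairs are those with $I_{i,j}(\alpha)=I(\alpha)$. It determines $\alpha$ through $\alpha_l=\sigma_l^2/(C(x)x_l)$.

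**Lemma 1** Program (4) has a unique solution $x^*$. The allocation $\alpha_l^*=\sigma_l^2/(C(x^*)x_l^*)$ satisfies $x(\alpha^*)=x^*$, and a family $\alpha(T)$ is asymptotically optimal if and only if $\alpha(T)\to\alpha^*$.

*Proof.* The feasible set is nonempty, bounded and convex. The function $C$ is strictly convex and tends to infinity when any coordinate tends to 0, so its feasible sublevel sets are compact. Hence there is a unique minimizer $x^*$, and every minimizing sequence converges to it.

Put $I^*=1/C(x^*)$. By (5), $I(\alpha)\le I^*$ for every $\alpha$. Also $I_{i,j}(\alpha^*)=I^*\delta_{i,j}^2/(x_i^*+x_j^*)\ge I^*$. So $I(\alpha^*)=I^*$ and $x(\alpha^*)=x^*$.

Comparing the sum in (2) with its largest term gives

$$\Phi\left(-\sqrt{TI(\alpha)}\right)\le1-APCS\le m(k-m)\,\Phi\left(-\sqrt{TI(\alpha)}\right).\tag{6}$$

The function $\log\Phi(-\sqrt s)+s/2$ is continuous on $[0,\infty)$ and is $o(s)$ as $s\to\infty$, so it is $o(T)$ uniformly on $[0,TI^*]$. Therefore $\log(1-APCS)=-TI(\alpha)/2+o(T)$ uniformly in $\alpha$, and asymptotic optimality means $I(\alpha(T))\to I^*$. This holds if $\alpha(T)\to\alpha^*$, by continuity. Conversely, if it holds, then $x(\alpha(T))$ is minimizing by (5). Hence $x(\alpha(T))\to x^*$ and $\alpha(T)\to\alpha^*$. □

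**Theorem 2** Consider the conditions

$$\sum_{i\in S_o}\frac{N_i^2}{\sigma_i^2}=\sum_{j\in S_n}\frac{N_j^2}{\sigma_j^2},\tag{7}$$

$$\min_jI_{i,j}=\min_jI_{i',j}\quad\text{for all }i,i'\in S_o,\tag{8}$$

$$\min_iI_{i,j}=\min_iI_{i,j'}\quad\text{for all }j,j'\in S_n.\tag{9}$$

(a) The allocation $\alpha^*$, which is the limit of every asymptotically optimal family for (3), satisfies (7)–(9).

(b) For any $T$, every maximizer of (3) satisfies (7) exactly.

(c) If $m=1$ or $m=k-1$, every allocation satisfying (7)–(9) is asymptotically optimal.

*Proof.* Let $d$ be the vector equal to $1$ on $S_o$ and $-1$ on $S_n$. Moving along $d$ changes none of the sums $x_i+x_j$. By (5):

- (7) says that the derivative of $C$ along $d$ vanishes at $x(\alpha)$;
- (8) and (9) say that all row and column minima of $(I_{i,j})$ equal $I(\alpha)$, that is, every design is in a tight pair at $x(\alpha)$.

(a) The point $x^*+td$ is feasible for small $t$ of either sign, so the derivative along $d$ vanishes at $x^*$. This is (7). If some design $l$ were in no tight pair, a small increase of $x_l^*$ would keep feasibility and lower $C$. This gives (8) and (9).

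(b) Put $x_l=\sigma_l^2/N_l$. Then $C(x)=T$, $\partial C/\partial x_l=-N_l^2/\sigma_l^2$, and $APCS$ depends only on the sums $x_i+x_j$. If (7) failed, a small move along $d$ or $-d$ would give the same $APCS$ with a smaller budget. Spending the remainder would strictly increase $APCS$.

(c) One subset is a singleton, so if every design is in a tight pair, then all pairs are tight. This applies to both $x(\alpha)$ and $x^*$, which therefore differ by a multiple of $d$. By (7), both are stationary points of the strictly convex function $C$ on that line. So they coincide, and $\alpha=\alpha^*$. □

### 3.2 Analysis of the Optimality Conditions

Maximizers of (3) exist for all large $T$. Indeed, for fixed $T$, some term of the sum in (2) tends to $1/2$ when a coordinate of $\alpha$ tends to 0, while at $\alpha^*$ the sum is below $1/2$ once $T$ is large. Also, (6) holds with $PCS$ in place of $APCS$, so Lemma 1 and parts (a) and (c) apply to $PCS$ as well.

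Conditions (7)–(9) exclude only two kinds of improvement in (4): moving along $d$, and increasing one coordinate. We now show that this is never enough outside the cases in Theorem 2(c). For $i<i'$ and $j<j'$,

$$\delta_{i,j'}^2+\delta_{i',j}^2-\delta_{i,j}^2-\delta_{i',j'}^2=2(J_{i'}-J_i)(J_{j'}-J_j)>0.$$

A feasible point has $x_i+x_{i'}+x_j+x_{j'}\le\delta_{i,j}^2+\delta_{i',j'}^2$. Hence, at any feasible point,

$$(i,j')\text{ and }(i',j)\text{ are not both tight when }i<i'\text{ and }j<j'.\tag{10}$$

Call two designs *partners* if they form a tight pair at $x^*$. By Theorem 2(a), every design has a partner.

**Proposition 3** Let $2\le m\le k-2$. For all distinct means and positive variances, some allocation satisfies (7)–(9) and is not asymptotically optimal.

*Proof.* By (10), $(1,k)$ and $(m,m+1)$ are not both tight, so some pair $(p,q)$ is slack at $x^*$. Starting from $x^*$, make three changes.

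1. Raise $x_q$ by a small $t>0$, and lower $x_i$ by $t$ for each partner $i$ of $q$. The point stays feasible. Each $i\in S_o$ is still in a tight pair: with $q$ if $x_i$ was lowered, and with any of its partners otherwise.
2. For each $j\in S_n$ that is now in no tight pair, raise $x_j$ until it is in one.
3. Move along $\pm d$ to the positive point $z$ that minimizes $C$ on that line. It exists because $C$ tends to infinity at both ends of the positive segment.

The point $z$ is feasible, every design is in a tight pair at $z$, and the derivative of $C$ along $d$ vanishes there. The allocation $\alpha_l=\sigma_l^2/(C(z)z_l)$ has $I(\alpha)=1/C(z)$ and $x(\alpha)=z$, so it satisfies (7)–(9). For a partner $r$ of $q$, we have $z_p-z_r=x_p^*-x_r^*+t$. Thus $z\ne x^*$ and $\alpha\ne\alpha^*$, and Lemma 1 completes the proof. □

### 3.3 A Necessary and Sufficient Condition

Given an allocation, lay open intervals $K_1,\dots,K_m$ of lengths $w_1,\dots,w_m$ end to end, starting at 0. Do the same with intervals $K_{m+1},\dots,K_k$ of lengths $w_{m+1},\dots,w_k$, again starting at 0. Condition (7) says that the two rows have the same length. We replace (8) and (9) by

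$$I_{i,j}(\alpha)=I(\alpha)\quad\text{whenever }K_i\cap K_j\ne\emptyset.\tag{11}$$

**Theorem 4** For any $1\le m<k$, an allocation is asymptotically optimal if and only if it satisfies (7) and (11).

*Proof.* Suppose (7) and (11) hold. Put $x=x(\alpha)$, and let $\pi_{i,j}$ be the length of $K_i\cap K_j$. By (7), the matrix $\pi$ has row sums $w_i$ and column sums $w_j$. By (11), it is supported on tight pairs. So every feasible $y$ satisfies

$$\sum_lw_ly_l=\sum_{i,j}\pi_{i,j}(y_i+y_j)\le\sum_{i,j}\pi_{i,j}\delta_{i,j}^2=\sum_lw_lx_l.$$

By (5), this says that $\nabla C(x)\cdot(y-x)\ge0$. Convexity gives $C(y)\ge C(x)$, so $x=x^*$ and $\alpha=\alpha^*$.

Conversely, let $\alpha=\alpha^*$, so that (7) holds. Let $(p,q)$ be slack at $x^*$. We must show that $K_p$ and $K_q$ are disjoint.

Suppose first that $p$ has a partner smaller than $q$. By (10) and the slackness of $(p,q)$, every partner of $q$ exceeds $p$. Since $q$ has a partner, (10) shows that every partner of any $j>q$ also exceeds $p$. Thus every tight pair with $i\le p$ has $j<q$. For small $t>0$, we may therefore raise all $x_i^*$ with $i\le p$ by $t$ and lower all $x_j^*$ with $j<q$ by $t$, keeping feasibility. This cannot lower $C$, so (5) gives

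$$\sum_{i\in S_o,\ i\le p}w_i\le\sum_{j\in S_n,\ j<q}w_j.$$

Hence $K_p$ lies to the left of $K_q$.

Otherwise $p$ has a partner larger than $q$. Reversing the order within both subsets preserves (10), so the same argument gives $\sum_{i\ge p}w_i\le\sum_{j>q}w_j$. The two rows have the same length, so $K_p$ lies to the right of $K_q$. □

Theorem 4 can be viewed as an explicit form, for normal outputs, of the KKT characterization of You et al. (2023), who also discuss refining (7) into balances among subgroups. The overlaps $\pi_{i,j}$ are the northwest corner solution of a transportation problem, and they take the place of the unknown dual variables.

## 4 NUMERICAL EXAMPLE

Take $k=4$, $m=2$, $J_l=l$ and $\sigma_l=1$. For $0<a\le1/16$, the allocation $\alpha=(a,\tfrac12-a,\tfrac12-a,a)$ has

$$I_{1,3}=I_{2,4}=4a(1-2a),\qquad I_{2,3}=\frac{1-2a}{4},\qquad I_{1,4}=\frac{9a}{2}.$$

The first value is the smallest, so (8) and (9) hold, and (7) holds by symmetry. Yet $I(\alpha)\to0$ as $a\to0$. A solution of (7)–(9) can therefore have an arbitrarily poor error exponent.

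The overlapping pairs are $(1,3)$, $(2,3)$ and $(2,4)$. Condition (11) adds the equation $I_{2,3}=I_{1,3}$, which forces $a=1/16$. By Theorem 4, $\alpha^*=(1,7,7,1)/16$ and $I^*=7/32$.

## 5 CONCLUSIONS

For independent normal designs with distinct means, the asymptotic allocation problem amounts to minimizing a sum of reciprocals under the constraints $x_i+x_j\le\delta_{i,j}^2$. The conditions of Gao and Chen say that nothing is gained by shifting variance between the two subsets or by raising a single variance. They are always necessary, and they are sufficient exactly when one subset is a singleton. Replacing (8) and (9) by (11) gives a characterization for every $m$. These results concern static allocations with given parameters. A sequential procedure that tracks (7) and (11) is a natural subject for further work.

## REFERENCES

Bethel, J. 1989. "Sample allocation in multivariate surveys". *Survey Methodology* 15 (1): 47–57.

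Chen, C. H., D. He, M. Fu, and L. H. Lee. 2008. "Efficient simulation budget allocation for selecting an optimal subset". *INFORMS Journal on Computing* 20 (4): 579–595.

Chen, C. H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation budget allocation for further enhancing the efficiency of ordinal optimization". *Discrete Event Dynamic Systems* 10:251–270.

Gao, S., and W. Chen. 2015. "A note on the subset selection for simulation optimization". In *Proceedings of the 2015 Winter Simulation Conference*. IEEE.

Garivier, A., and E. Kaufmann. 2016. "Optimal best arm identification with fixed confidence". In *Proceedings of the 29th Conference on Learning Theory*.

Glynn, P., and S. Juneja. 2004. "A large deviations perspective on ordinal optimization". In *Proceedings of the 2004 Winter Simulation Conference*. IEEE.

Hoffman, A. J. 1963. "On simple linear programming problems". In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, 317–327. American Mathematical Society.

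Kokan, A. R., and S. Khan. 1967. "Optimum allocation in multivariate surveys: An analytical solution". *Journal of the Royal Statistical Society, Series B* 29:115–125.

You, W., C. Qin, Z. Wang, and S. Yang. 2023. "Information-directed selection for top-two algorithms". In *Proceedings of the 36th Conference on Learning Theory*. arXiv:2205.12086.

Zhang, G., S. Chen, K. Huang, and Y. Peng. 2023a. "Efficient learning for selecting top-$m$ context-dependent designs". arXiv:2305.04086.

Zhang, G., Y. Peng, J. Zhang, and E. Zhou. 2023b. "Asymptotically optimal sampling policy for selecting top-$m$ alternatives". *INFORMS Journal on Computing* 35. arXiv:2111.15172.
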